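# How Much Over-parameterization Is Needed for Deep ReLU Networks to Reach the Noise Level?

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ReLU networks of polylogarithmic width are known to tolerate outliers: if the tangent features separate all but a $\rho$ fraction of the data with margin $\gamma$, then stochastic gradient descent (SGD) achieves test error $\tilde O(\rho/\gamma)$ (Chen et al., 2021). We determine how far this guarantee can be improved in the near-initialization regime where it is proved. Once the initial output is subtracted, SGD can achieve the optimal error $\rho+\epsilon$ at a width that is independent of the dimension and the distribution. However, the width and the number of steps must be a **tower of twos of height $\Omega(1/\epsilon)$**. This holds even for a constant margin and bounded label noise, with the step size and stopping time tuned to the distribution. A tower of height $O(\epsilon^{-1}\log\epsilon^{-1})$ suffices. In contrast, error $3\rho+\epsilon$ requires only polynomial width for a fixed margin.

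## 1 Introduction

Much of the theory of deep learning concerns networks that stay close to their random initialization, where training is described by the neural tangent kernel (NTK) (Jacot et al., 2018). For classification with the cross-entropy loss, this regime is reached at small widths. Ji and Telgarsky (2020) showed that polylogarithmic width suffices for two-layer networks on data with an NTK margin, and Chen et al. (2021) extended this to deep networks. Sharper rates for separable data were obtained by Taheri et al. (2025) and Li et al. (2025).

A distinctive feature of Chen et al. (2021) is that a $\rho$ fraction of the data may violate the margin. Their Proposition 4.2 and Theorem 3.5 then give test error $\tilde O(\rho/\gamma)+\epsilon$. The reference classifier has error at most $\rho$, so it is natural to ask whether a wider network, trained for longer, closes the gap.

Existing results do not settle this question. Early-stopped shallow networks are consistent (Ji et al., 2021), but their rate depends on the distribution, as any rate of convergence to the Bayes error must (Devroye, 1982). Here the benchmark is only a large-margin classifier, which can be matched using $\tilde O(\gamma^{-2}\epsilon^{-2})$ samples (Bartlett and Mendelson, 2002). On the negative side, convex losses are sensitive to label noise (Long and Servedio, 2010), and kernel methods of complexity $\mathrm{poly}(1/\gamma)$ lose a factor $\tilde\Omega(1/\gamma)$ (Daniely et al., 2014). These lower bounds do not address a fixed margin with a growing function class. In that setting, a specially designed kernel and loss can compete with halfspaces at cost $\mathrm{poly}(1/\epsilon)$ (Shalev-Shwartz et al., 2011).

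In this paper, we show that SGD with the cross-entropy loss does close the gap, but at a cost of the kind known from Szemerédi's regularity lemma (Gowers, 1997). Our contributions are as follows.

- We construct a distribution whose Bayes classifier has a constant NTK margin, and on which every step size and stopping time in the near-initialization regime leaves excess error $\Omega(1/\log^* m)$ at width $m$.
- We prove that excess error $O(\log(\log^*m)/\log^*m)$ is achievable under arbitrary outliers, in every dimension. Hence the required tower has height $\tilde\Theta(1/\epsilon)$.
- We show that the factor $\tilde O(1/\gamma)$ can be replaced by $3$ at polynomial width. We also show that reaching the factor $1$ requires both tuning and subtracting the initial output.

Table 1 compares these results.

**Table 1.** Guarantees for SGD near initialization, for fixed depth and margin. The last three rows use the centered network of Section 2.

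| | Test error | Width | Type |
|---|---|---|---|
| Chen et al. (2021) | $\tilde O(\rho/\gamma)+\epsilon$ | $\mathrm{polylog}(1/\epsilon)$ | sufficient |
| Proposition 4.1 | $3\rho+\epsilon$ | $\mathrm{poly}(1/\epsilon)$ | sufficient |
| Theorem 3.2 | $\rho+\epsilon$ | $\mathrm{tow}(\Omega(\epsilon^{-1}))$ | necessary |
| Theorem 3.3 | $\rho+\epsilon$ | $\mathrm{tow}(O(\epsilon^{-1}\log\epsilon^{-1}))$ | sufficient |

**Notation.** Let $\mathrm{tow}(0)=1$, $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$ and $\log^*u=\min\{j:\mathrm{tow}(j)\ge u\}$. We write $u_-=\max\{-u,0\}$, $\psi(u)=1/(1+e^{-u})$ and $\mathrm{sgn}(0)=1$. The depth $L\ge3$ is fixed. Positive constants $c,C$ depend only on $L$ and may change between occurrences. The width $m$ is always larger than a sufficiently large constant of this kind.

## 2 Preliminaries on learning neural networks

**Neural network function.** For a unit vector $x\in\mathbb R^d$, let
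$$N_W(x)=m^{1/2}W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)\cdots),$$
where $\sigma$ is the ReLU and all hidden layers have width $m$. The entries of $W^{(0)}$ are independent centered Gaussians, with variance $2/m$ in the hidden layers and $1/m$ in the last layer. This is the model of Chen et al. (2021). As in Chizat et al. (2019), we predict with the centered network
$$f_\theta=N_W-N_{W^{(0)}},\qquad \theta=m^{1/2}(W-W^{(0)}).$$
The uncentered network is treated in Proposition 4.3. We write $\Phi_\theta(x)=\nabla_\theta f_\theta(x)$ and $\Phi=\Phi_0$.

**Loss function.** We use $\ell(u)=\log(1+e^{-u})$. For $y\in\{\pm1\}$, the residual is
$$r(v,y)=-\partial_v\ell(yv)=\mathbb 1\{y=1\}-\psi(v)=\tfrac12\big(y-\tanh(v/2)\big).$$

**Algorithm.** SGD updates all layers with step size $\eta$, using independent samples $(x_t,y_t)\sim\mathcal D$. With $\bar\eta=\eta m$, the update is
$$\theta_{t+1}=\theta_t+\bar\eta\,r_t\,\Phi_{\theta_t}(x_t),\qquad r_t=r(f_{\theta_t}(x_t),y_t).$$
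As in Chen et al. (2021), the output is $\hat f=f_{\theta_{\hat t}}$, where $\hat t$ is uniform on $\{0,\dots,T-1\}$. For a fresh pair $(x,y)$, define
$$\mathrm{err}(\eta,T)=\mathbb P\big(y\hat f(x)\le0\mid W^{(0)}\big).$$

We call $\tau=\bar\eta T$ the *training time*. A schedule $(\eta,T)$ is *lazy* if
$$\eta\le 1/m\qquad\text{and}\qquad\tau\le m^{1/4}/\log^4m .$$
To compete with the neural tangent random feature (NTRF) class of radius $R$, whose best loss is $\epsilon_{\rm NTRF}$, Chen et al. take $\tau=O(R^2/\epsilon_{\rm NTRF})$ and $m=\tilde\Omega(R^8)$. For noisy data with $\epsilon_{\rm NTRF}=\Omega(1)$, lazy schedules therefore cover their regime up to logarithmic factors.

**Kernel.** Let $\kappa_0(s)=1-\pi^{-1}\arccos s$ and $\kappa_1(s)=s\kappa_0(s)+\pi^{-1}\sqrt{1-s^2}$. Starting from $\Sigma_0(s)=\Theta_0(s)=s$, set
$$\Sigma_l=\kappa_1(\Sigma_{l-1}),\qquad \Theta_l=\Sigma_l+\Theta_{l-1}\kappa_0(\Sigma_{l-1}),\qquad K=\tfrac12(\Theta_{L-1}+\Sigma_{L-1}).$$
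The NTK of this parameterization is $K(\langle x,x'\rangle)$ (Cao and Gu, 2019). Let $\mathcal H$ be its reproducing kernel Hilbert space on the sphere, and let $K_x=K(\langle x,\cdot\rangle)$.

## 3 Main theory

We use the following assumption on the data.

**Assumption 3.1.** There is $h^*\in\mathcal H$ with $\|h^*\|_{\mathcal H}\le1$ and $\mathbb P(yh^*(x)<\gamma)\le\rho$, where $0<\gamma\le1$.

This is the infinite-width form of Assumption 4.1 of Chen et al. (2021). Remark C.1 shows that it gives their finite-width margin.

### 3.1 Lower bound

**Theorem 3.2.** There are constants $\gamma,c>0$ such that, for every width $m$ and integer $J\ge1$, some distribution has the following properties.

1. Assumption 3.1 holds with margin $\gamma$ and with $\rho$ equal to the Bayes error. Moreover, $\rho\le1/20$, and $|\mathbb E[y\mid x]|\ge1/10$ on the support.
2. With probability at least $1-1/m$ over the initialization, every lazy schedule with $\tau\le\mathrm{tow}(J)$ satisfies
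$$\mathrm{err}(\eta,T)\ge\rho+c/J.$$

In particular, for $J=\log^*m$, every lazy schedule has error at least $\rho+c/\log^*m$.

Since $\tau\le\min\{T,m\}$, Theorem 3.2 shows that error $\rho+\epsilon$ requires both the sample size and the width to be at least $\mathrm{tow}(\Omega(1/\epsilon))$. The schedule may depend on the distribution and on the initialization. The labels satisfy Massart's bounded noise condition.

### 3.2 Upper bound

**Theorem 3.3.** Let $\epsilon\in(0,1/2)$ and suppose that
$$m\ge\mathrm{tow}\big(\lceil C\epsilon^{-1}\log\epsilon^{-1}\rceil+\log^*(1/\gamma)\big).$$
For every dimension and every distribution satisfying Assumption 3.1, some lazy schedule has $\mathbb E\,\mathrm{err}(\eta,T)\le\rho+\epsilon$. The pair $(\bar\eta,T)$ can be taken from a finite list that depends only on $L$, $\gamma$ and $\epsilon$.

Theorem 3.3 places no condition on the outliers. For a sufficiently small fixed $\gamma$ and all large $m$, the two theorems give
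$$\frac{c}{\log^*m}\ \le\ \sup_{(\mathcal D,\rho)}\ \inf_{(\eta,T)\text{ lazy}}\big(\mathbb E\,\mathrm{err}(\eta,T)-\rho\big)\ \le\ \frac{C\log(\log^*m)}{\log^*m},$$
where the supremum is over all pairs satisfying Assumption 3.1, in all dimensions.

## 4 Discussion on the guarantee

### 4.1 A constant factor at polynomial width

**Proposition 4.1.** Let $\epsilon\in(0,1/2)$. Under Assumption 3.1, every lazy schedule with $T\le m^3$ and $\tau\ge\epsilon^{-C/\gamma^2}$ has $\mathbb E\,\mathrm{err}(\eta,T)\le3\rho+\epsilon$.

Thus the tower is needed only to remove the last constant factor. The proof adapts the polynomial approximation approach of Shalev-Shwartz et al. (2011) and Birnbaum and Shalev-Shwartz (2012).

### 4.2 The role of tuning

**Proposition 4.2.** For every width and every lazy schedule, there is a distribution with property 1 of Theorem 3.2 on which $\mathbb E\,\mathrm{err}(\eta,T)\ge\rho+c$.

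The list in Theorem 3.3 therefore cannot be replaced by a single schedule, however wide the network is.

### 4.3 The role of centering

**Proposition 4.3.** Let $x$ be uniform on $m$ orthonormal vectors, and let $y=1$ with probability $0.95$, independently of $x$. If SGD trains and predicts with the uncentered network $N_W$, then every lazy schedule has expected test error at least $0.05+c$.

This distribution satisfies Assumption 3.1 with $\rho=0.05$ and a constant function $h^*$. Without centering, no width gives a dimension-free guarantee of $\rho+\epsilon$.

## 5 Proof sketch of the main theory

### 5.1 Key technical lemmas

The first lemma says that $\mathcal H$ is closed under multiplication, with constants independent of the dimension.

**Lemma 5.1.** We have $K(s)=\sum_{n\ge0}a_ns^n$ with $c\le(n+1)^{3/2}a_n\le C$, and $1/15\le K\le C$ on $[-1,1]$. For all $g,h\in\mathcal H$ and $w\in\mathbb R^d$,
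$$\|1\|_{\mathcal H}\le C,\quad \|\langle w,\cdot\rangle\|_{\mathcal H}\le C\|w\|,\quad \|g\|_\infty\le C\|g\|_{\mathcal H},\quad \|gh\|_{\mathcal H}\le C\|g\|_{\mathcal H}\|h\|_{\mathcal H}.$$

The second lemma collects known estimates near initialization. Set $\zeta=m^{-1/8}\log m$, so that $\zeta\sqrt\tau\le1/\log m$ for lazy schedules.

**Lemma 5.2.** Let $X$ be a set of at most $m^3$ unit vectors, independent of the initialization. With probability at least $1-1/m$, for all $x,x'\in X$ and $\|\theta\|\le m^{1/8}$,
$$|f_\theta(x)-\langle\Phi(x),\theta\rangle|\le\zeta\|\theta\|,\qquad\|\Phi_\theta(x)-\Phi(x)\|\le\zeta,$$
$$|\langle\Phi(x),\Phi(x')\rangle-K(\langle x,x'\rangle)|\le\zeta^2.$$

We call such an initialization *good for $X$*.

**Lemma 5.3.** Suppose that the schedule is lazy and the initialization is good for $\{x_0,\dots,x_{T-1}\}$. Then $\|\theta_t\|\le C\min\{\tau,\sqrt\tau\}$ for all $t\le T$, and for every $g\in\mathcal H$,
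$$\frac1T\sum_{t<T}\big(y_tf_{\theta_t}(x_t)\big)_-\le C,\qquad\Big|\frac1T\sum_{t<T}r_t\,g(x_t)\Big|\le\frac{C\|g\|_{\mathcal H}}{\sqrt\tau}.$$

### 5.2 Proof sketch of Theorems 3.2 and 3.3

For the lower bound, place three clusters on a line at spacing $k^{-7}$, with probabilities $0.55$, $0.55$ and $1$ of a positive label. The Bayes classifier is positive on all three, but an affine logistic fit is negative on the first. This is a failure of the type found by Long and Servedio (2010). SGD detects the slope by time $k^{18}$, and it must then bend the fit to repair the error.

We delay the repair by spreading noisy labels of relative mass $k^{-8}$ along the line. This background is too light to resist the slope. However, any polynomial of degree $k$ that bends across the three clusters has a large loss on it. The repair therefore takes time exponential in $k$. The use of a light noisy background together with a polynomial inequality comes from Daniely et al. (2014).

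One such block causes errors throughout $k^{18}\le\tau\le2^{k/2}$. Its fine scale does not affect the margin of the Bayes classifier, so we can add a block with exponentially larger $k$ that starts to fail before the first is repaired. Then $J$ blocks of mass $\Omega(1/J)$ cover a tower of height $J$.

For the upper bound, we consider runs of rapidly increasing length. By Lemma 5.1, each run is nearly stationary even after conditioning on the outputs of the shorter runs. If it still classifies poorly, its output must carry new information about the label. This is an energy increment argument, as in the regularity lemma and in work on multicalibration (Gopalan et al., 2022; Błasiok et al., 2024). The usual quadratic potential would allow $\epsilon^{-2}$ stages. A logarithmic potential reduces this to $O(\epsilon^{-1}\log\epsilon^{-1})$.

## 6 Conclusion

After centering, the outlier guarantee of Chen et al. (2021) can be improved to $3\rho+\epsilon$ at polynomial width, and to $\rho+\epsilon$ only at a width that is a tower of height $\tilde\Theta(1/\epsilon)$. A factor $\log(1/\epsilon)$ in the height remains open. Our lower bound uses high-dimensional inputs, lazy schedules and a uniformly sampled iterate. It does not cover training far from initialization or selecting a single iterate by validation.

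## A Proof of Main Theorems

### A.1 Proof of Theorem 3.2

We will choose a large integer constant $k_*$, then a small constant $\omega_0>0$, and finally the lower bound on $m$.

**The background.** Let $k\ge k_*$ be an integer and $\omega=k^{-7}$. For polynomials $p$ of degree at most $k$, Markov's inequality $\|p'\|_\infty\le k^2\|p\|_\infty$ on $[-1,1]$ gives
$$|p(-\omega)-2p(0)+p(\omega)|\le k^4\omega^2\|p\|_\infty=k^{-10}\|p\|_\infty.$$
The dual unit ball of this polynomial space is the convex hull of the signed point evaluations. By Carathéodory's theorem, there is a signed measure $\lambda_k$ on at most $k+2$ points of $[-1,1]$, of total variation $0<\|\lambda_k\|\le k^{-10}$, such that
$$\nu_k=\delta_{-\omega}-2\delta_0+\delta_\omega-\lambda_k$$
annihilates all polynomials of degree at most $k$. Let $\pi_k=|\lambda_k|/\|\lambda_k\|$.

**The distribution.** Take $n\le\log m$ integers $k_1,\dots,k_n\in[k_*,m]$ and weights $w_j\ge1/k_j$ with $\sum_jw_j=1/10$. Let $u_0,v_0,\dots,u_n,v_n,e_1,\dots,e_m$ be orthonormal. For $s\in[-1,1]$, define
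$$z_j(s)=\tfrac12(u_j+sv_j),\qquad x(z,i)=z+\sqrt{1-\|z\|^2}\,e_i.$$
A sample is $(x(z,i),y)$, where $i$ is uniform on $\{1,\dots,m\}$ and, independently, $(z,y)$ is drawn as follows.

- **Block 0.** With probability $0.8$ take $(z_0(\omega_0),+1)$. With probability $0.1$ take $(z_0(-\omega_0),-1)$.
- **Core of block $j\ge1$.** With probability $w_j(1-k_j^{-8})$, take $z_j(s)$ with $s$ uniform on $\{-k_j^{-7},0,k_j^{-7}\}$. The label is positive with probability $0.55$, $0.55$ and $1$, respectively.
- **Background of block $j\ge1$.** With probability $w_jk_j^{-8}$, take $z_j(s)$ with $s\sim\pi_{k_j}$. The label is positive with probability $0.55$.

The Bayes classifier is negative at $z_0(-\omega_0)$ and positive elsewhere, and its error $\rho$ is at most $0.045$. On the support, the function
$$\langle v_0,x\rangle+\omega_0\big(\tfrac12-\langle u_0,x\rangle\big)$$
equals $\omega_0/2$ times the Bayes classifier. Its norm is at most $C$ by Lemma 5.1. This proves property 1 with $\gamma=c\omega_0$.

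The support has at most $m^3$ points. For the rest of this subsection, fix an initialization that is good for the support.

**Averaging over $i$.** For each $z$ used above, put
$$\bar\Phi(z)=\frac1m\sum_i\Phi(x(z,i)),\qquad F_\theta(z)=\langle\bar\Phi(z),\theta\rangle.$$
Since $\langle x(z,i),x(z',i')\rangle=\langle z,z'\rangle$ for $i\ne i'$,
$$|\langle\bar\Phi(z),\bar\Phi(z')\rangle-K(\langle z,z'\rangle)|\le2\zeta^2.\tag{1}$$
For fixed $z$, the Gram matrix of the vectors $\Phi(x(z,i))$ differs from a constant matrix by at most $C+m\zeta^2$ in operator norm. The variance of $\langle\Phi(x(z,i)),\theta\rangle$ over $i$ is therefore at most $2\zeta^2\|\theta\|^2$. Consequently, for $\|\theta\|\le m^{1/8}$,
$$\frac1m\sum_i|f_\theta(x(z,i))-F_\theta(z)|\le3\zeta\|\theta\|.\tag{2}$$

**Lemma A.1.** If $k_*$ is large enough and $j\ge1$, every lazy schedule with $k_j^{18}\le\tau\le2^{k_j/2}$ has $\mathrm{err}(\eta,T)\ge\rho+w_j/1000$.

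*Proof.* Write $k=k_j$, $w=w_j$, $\omega=k^{-7}$ and $F(s)=F_{\theta_{\hat t}}(z_j(s))$. Let $f_1,f_2,f_3$ be the values of $\hat f$ at $x(z_j(s),i)$ for $s=-\omega,0,\omega$, with a common uniform index $i$. Put $\Delta=f_1-2f_2+f_3$.

Each sample is independent of the iterate that it updates. Taking expectations in Lemma 5.3 therefore gives
$$\mathbb E\big(y\hat f(x)\big)_-\le C,\qquad\big|\mathbb E[r(\hat f(x),y)g(x)]\big|\le C\|g\|_{\mathcal H}/\sqrt\tau.\tag{3}$$

*The output is nearly affine on the core.* Both labels have probability at least $0.45$ on the background, whose mass is at least $k^{-9}$. Thus (2) and (3) give $\mathbb E\int|F|\,d\pi_k\le Ck^9$, and so $\mathbb E|\int F\,d\lambda_k|\le C/k$.

Next, $\langle z_j(s),z_j(s')\rangle=(1+ss')/4\in[0,1/2]$. The measure $\nu_k$ has total variation at most $5$ and annihilates the terms of degree at most $k$ in the series of $K$. By (1),
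$$\Big\|\int\bar\Phi(z_j(s))\,d\nu_k(s)\Big\|^2\le C(2^{-k}+\zeta^2).$$
Hence $|\int F\,d\nu_k|\le C\sqrt\tau(2^{-k/2}+\zeta)\le C2^{-k/4}+C/\log m$. Combining these estimates with (2), we obtain
$$\mathbb E|\Delta|\le C/k+C/\log m.\tag{4}$$

*The residual is nearly orthogonal to a linear function.* Let
$$g(x)=-2\langle u_j,x\rangle+4\omega^{-1}\langle v_j,x\rangle.$$
This function has norm at most $Ck^7$ and vanishes on all other blocks. It takes the values $-3,-1,1$ on the core, and $|g|\le3k^7$ on the background. Conditionally on the core, $\mathbb E[rg]=\mathbb EQ/3$, where
$$Q=3(\psi(f_1)-0.55)+(\psi(f_2)-0.55)+(1-\psi(f_3)).$$
By (3),
$$\mathbb EQ\le\frac{Ck^7}{w\sqrt\tau}+Ck^{7}k^{-8}\le\frac Ck.\tag{5}$$

*These two facts force errors.* For $a=e^u$,
$$\psi(2u)-\psi(u)=\frac{a(a-1)}{(1+a)(1+a^2)}\le\frac15,$$
because $a^3-4a^2+6a+1>0$. If $f_1\ge0$, then $f_3\le2f_2+|\Delta|$, so
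$$Q\ge-0.15-0.55+1-0.2-|\Delta|=0.1-|\Delta|.$$
Since $Q\ge-2.2$ always, we have $Q\ge0.1-|\Delta|-2.3\cdot\mathbb 1\{f_1<0\}$. By (4) and (5), $\mathbb P(f_1<0)\ge1/25$ for large $k_*$ and $m$.

The first core cluster has mass at least $w/4$, and a negative prediction there costs $0.1$ more than the Bayes prediction. No input contributes negative excess error, so the lemma follows. ∎

**Lemma A.2.** If $\omega_0$ is small enough, every lazy schedule with $\tau\le k_*^{18}$ has $\mathrm{err}(\eta,T)\ge\rho+c$.

*Proof.* If $T=1$, then $\hat f=0$ and the error is $1$. Assume $T\ge2$, and set
$$z_\pm=z_0(\pm\omega_0),\qquad H_t=F_{\theta_t}(z_-),\qquad q=\mathbb P(H_{\hat t}>\omega_0\tau).$$
We have $|H_t|\le C\tau$. If the sample at step $t$ is $x(z,i)$, then
$$H_{t+1}-H_t=\bar\eta\,r_t\big(K(\langle z,z_-\rangle)+O(\zeta)\big).$$
The kernel value is $K(1/4)+O(\omega_0^2)$ on block 0, and it is $K(0)\in[0,K(1/4)]$ on the other blocks.

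Suppose $H_t\le\omega_0\tau$. By (1), $\|\bar\Phi(z_+)-\bar\Phi(z_-)\|\le C(\omega_0+\zeta)$, so $F_{\theta_t}(z_+)\le C(\omega_0+\zeta)\tau$. By (2), the mean residual at $z_+$ is at least $1/2-C(\omega_0+\zeta)\tau$. For small $\omega_0$ and large $m$, the conditional mean of $H_{t+1}-H_t$ is thus at least
$$\bar\eta\big[(0.4-0.2)K(1/4)-C(\omega_0+\zeta)(1+\tau)\big]\ge\bar\eta/100.$$
In every case this mean is at least $-C\bar\eta$. Hence $\mathbb EH_t\ge\bar\eta t/100-C\tau q$, and averaging over $t$ gives
$$\tau/400-C\tau q\le\mathbb EH_{\hat t}\le\omega_0\tau+C\tau q.$$
It follows that $q\ge c$.

When $H_{\hat t}>\omega_0\tau$, inequality (2) shows that $\hat f(x(z_-,i))>0$ for all but a fraction $C\zeta/\omega_0\le1/2$ of the indices. The cluster $z_-$ has mass $0.1$ and label $-1$, which proves the lemma. ∎

*Proof of Theorem 3.2.* Let $k_1=k_*$ and $k_{j+1}=\lfloor2^{k_j/36}\rfloor$. For large $k_*$ we have $k_{j+1}/100\ge2^{k_j/100}$, and therefore $k_j\ge100\,\mathrm{tow}(j)$.

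Let $n$ be the least index with $2^{k_n/2}\ge\min\{m,\mathrm{tow}(J)\}$. Then $n\le\min\{J,\log^*m\}$ and $k_n\le m$. Choose
$$w_j=\frac1{20}\Big(\frac1n+\frac{2^{-j}}{1-2^{-n}}\Big).$$
These weights sum to $1/10$ and satisfy $w_j\ge\max\{1/k_j,1/(20J)\}$. Since $k_{j+1}^{18}\le2^{k_j/2}$, Lemmas A.1 and A.2 together cover all $\tau\le\min\{m,\mathrm{tow}(J)\}$. ∎

### A.2 Proof of Theorem 3.3

We first analyze kernel SGD,
$$G_0=0,\qquad G_{t+1}=G_t+\bar\eta\,r(G_t(x_t),y_t)K_{x_t},\qquad\hat G=G_{\hat t}.$$
Let $\mathcal L(G)=\mathbb E\,\ell(yG(x))$. Its gradient in $\mathcal H$ is $\nabla\mathcal L(G)=-\mathbb E[r(G(x),y)K_x]$.

**Lemma A.3.** Let $M\ge1$ be an integer, $\bar\eta=4^{-M}$ and $\beta=8^{-M}$. For some $T\in\{2^{3M+1},2^{3M+2},\dots,2^{4M}\}$, the following hold.

1. Always $\|\hat G\|_{\mathcal H}\le C2^M$.
2. $\mathbb E\big[\|\nabla\mathcal L(\hat G)\|_{\mathcal H}(1+\|\hat G\|_{\mathcal H})\big]\le C/\sqrt M$.
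3. $\mathbb P(|\hat G(x)|\le\beta)\le C2^{-M/4}$.
4. If $m\ge\exp(C4^M)$, the schedule is lazy and $\mathbb E\,\mathrm{err}(\eta,T)\le\mathbb P(y\hat G(x)\le\beta)+1/m$.

*Proof.* All candidate schedules have $2^M\le\tau\le4^M$. Since $v\,r(v,y)\le1$, expanding the square gives $\|G_t\|_{\mathcal H}^2\le C\bar\eta t$. This proves the first claim.

Let $\chi_t=\bar\eta\,\mathbb E\|\nabla\mathcal L(G_t)\|_{\mathcal H}^2$. The functional $\mathcal L$ is $C$-smooth, so
$$\mathbb E\mathcal L(G_{t+1})\le\mathbb E\mathcal L(G_t)-\chi_t+C\bar\eta^2.$$
Thus $\sum_{t<16^M}\chi_t\le C$. Consequently,
$$\mathbb E\|\nabla\mathcal L(\hat G)\|_{\mathcal H}^2\le\frac C\tau,\qquad \mathbb E\big[\|\nabla\mathcal L(\hat G)\|_{\mathcal H}^2\|\hat G\|_{\mathcal H}^2\big]\le\frac CT\sum_{t<T}t\chi_t.$$
For each $t$, the sum of $t/T$ over powers of two $T>t$ is at most $2$. The last expression therefore sums to at most $C$ over the $M$ candidates. Choosing $T$ for which it is at most $C/M$ proves the second claim.

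For the third claim, fix $x$ and put $\xi=G_{t+1}(x)-G_t(x)$ and $p_t=\mathbb P_{x'}(|G_t(x')|\le\beta)$. Since $K\ge1/15$, and $|r(v,y)|\ge1/4$ for $|v|\le1$,
$$\mathbb E[|\xi|\mid G_t]\ge\bar\eta p_t/60,\qquad|\mathbb E[\xi\mid G_t]|\le C\bar\eta\|\nabla\mathcal L(G_t)\|_{\mathcal H}.$$
The increment $|G_{t+1}(x)|-|G_t(x)|$ is always at least $\mathrm{sgn}(G_t(x))\xi$. It is at least $|\xi|-2\beta$ when $|G_t(x)|\le\beta$. Average over $x$, sum over $t$ and divide by $\tau$ to get
$$\tfrac1{60}\mathbb Ep_{\hat t}^2\le C/\sqrt\tau+2\beta/\bar\eta+C\,\mathbb E\|\nabla\mathcal L(\hat G)\|_{\mathcal H}\le C2^{-M/2}.$$
The claim follows by Cauchy–Schwarz.

Finally, for $m\ge\exp(C4^M)$ the schedule is lazy and $T<m^3$. Run the network on the same samples, and apply Lemma 5.2 to these samples and the test input. On the good event, at each of these points,
$$f_{\theta_t}=\sum_{s<t}\bar\eta r_sK_{x_s}+O(\zeta\tau).$$
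The residual is Lipschitz in the prediction, so Grönwall's inequality gives $|f_{\theta_t}-G_t|\le C\zeta\tau e^{C\tau}\le\beta$ at these points. This proves the fourth claim. ∎

**Lemma A.4.** Let $b_0,b_1,\dots$ be a martingale in $[-1,1]$, let $0<\alpha\le1$, and put $A_n=\mathbb E|b_n|-\mathbb E|b_0|$. Then
$$\sum_{j=1}^n\mathbb E\frac{(b_j-b_{j-1})^2}{|b_{j-1}|+\alpha}\le8\log\frac2\alpha+\frac{12A_n}\alpha.$$

*Proof.* Set $X_j=|b_j|+\alpha\in[\alpha,2]$ and $d_j=|b_j|-\mathrm{sgn}(b_{j-1})b_j\in[0,2]$. Then
$$X_j-X_{j-1}=\mathrm{sgn}(b_{j-1})(b_j-b_{j-1})+d_j.$$
It follows that $\sum_{j\le n}\mathbb Ed_j=A_n$ and $(b_j-b_{j-1})^2\le2(X_j-X_{j-1})^2+4d_j$. The inequality $u-1-\log u\ge(u-1)^2/(2\max\{1,u\})$ gives
$$\frac{(X_j-X_{j-1})^2}{4X_{j-1}}\le\frac{X_j-X_{j-1}}{X_{j-1}}-\log\frac{X_j}{X_{j-1}}.$$
The first term on the right has expectation at most $\mathbb Ed_j/\alpha$. Summing over $j$ proves the lemma. ∎

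**Reading a function.** Suppose $\|g\|_{\mathcal H},\|g\|_\infty\le B$. A *$(B,k)$-reading* of $g(x)$ is the random variable
$$V=B(2Y/k-1),\qquad Y\sim\mathrm{Binomial}\Big(k,\ \frac12+\frac{g(x)}{2B}\Big).$$
Each of its probabilities is a binomial coefficient times a product of $k$ functions of norm at most $C$. By the variance formula and Lemma 5.1,
$$\mathbb E|V-g(x)|\le B/\sqrt k,\qquad\sum_v\big\|\mathbb P(V=v\mid x=\cdot)\big\|_{\mathcal H}\le C^k.\tag{6}$$
By averaging, (6) also holds for a random $g$ that is independent of $x$ and always satisfies the same bounds.

*Proof of Theorem 3.3.* Let $\alpha=c\epsilon$ for a small constant $c$, and draw a test pair $(x,y)$.

**Constructing the stages.** Let $V_0$ be a $(C,k_0)$-reading of $h^*(x)$, where $k_0=\lceil C^2(\gamma\alpha)^{-2}\rceil$. By (6),
$$\mathbb P(\mathrm{sgn}(V_0)\ne y)\le\rho+\alpha.$$
For $j\ge1$ and a large constant $C_*$, define
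$$M_j=\big\lceil\alpha^{-8}C_*^{2(k_0+\dots+k_{j-1})}\big\rceil,\qquad k_j=2^{10M_j}.$$
Let $\hat G^{(j)}$ be the output of the run from Lemma A.3 with $M=M_j$, and let $V_j$ be a $(C2^{M_j},k_j)$-reading of $\hat G^{(j)}(x)$. All runs and readings use independent randomness. Then
$$\mathbb E|V_j-\hat G^{(j)}(x)|\le C16^{-M_j}.\tag{7}$$
Write $S_j=\mathrm{sgn}(V_j)$. By (7) and Lemma A.3, whenever $m\ge\exp(C4^{M_j})$, the network with the $j$-th schedule has expected error at most
$$\mathbb P(S_j\ne y)+C\alpha.\tag{8}$$

Consider the martingale $b_j=\mathbb E[y\mid V_0,\dots,V_j]$. It satisfies $\mathbb E|b_0|\ge\mathbb E[yS_0]\ge1-2\rho-2\alpha$.

**Conditional stationarity.** Fix $j\ge1$. Abbreviate $b=b_{j-1}$, $b'=b_j$, $V=V_j$ and $U=\tanh(V/2)$. Let $\mathbb E'$ denote expectation conditional on $Z=(V_0,\dots,V_{j-1})$, and define
$$\delta_1=|\mathbb E'[y-U]|,\qquad\delta_2=|\mathbb E'[(y-U)V]|.$$

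The functions $q_z(x)=\mathbb P(Z=z\mid x)$ are products of the functions in (6), so $\sum_z\|q_z\|_{\mathcal H}\le C_*^{k_0+\dots+k_{j-1}}$. Given $x$, the variable $Z$ is independent of $y$ and of $G=\hat G^{(j)}$. Therefore, for $a\in\{0,1\}$,
$$\mathbb E\big[\mathbb 1\{Z=z\}\big(y-\tanh(G(x)/2)\big)G(x)^a\big]=-2\,\mathbb E\langle\nabla\mathcal L(G),q_zG^a\rangle_{\mathcal H}.$$
We sum the absolute values over $z$ and apply Lemmas 5.1 and A.3. The maps $v\mapsto(y-\tanh(v/2))v^a$ are $3$-Lipschitz, so (7) lets us replace $G(x)$ by $V$. This gives
$$\mathbb E(\delta_1+\delta_2)\le C\alpha^4.\tag{9}$$

**Poor classification yields information.** Let
$$I(u)=(1+u)\log(1+u)+(1-u)\log(1-u).$$
On $[-1,1]$ this function is bounded and $1/2$-Hölder, and $I''\ge2$. It is the convex conjugate of $\Lambda(v)=2\log\cosh(v/2)$. Put $\Gamma_j=\mathbb E'I(b')-I(b)$, so that $\mathbb E'(b'-b)^2\le\Gamma_j$.

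We have $I(b')\ge b'V-\Lambda(V)$, $I(U)=UV-\Lambda(V)$ and $\mathbb E'[b'V]=\mathbb E'[yV]$. Hence
$$\mathbb E'I(b')\ge\mathbb E'I(U)-\delta_2\ge I(\mathbb E'U)+\mathbb E'(U-\mathbb E'U)^2-\delta_2.$$
Since $|\mathbb E'U-b|=\delta_1$, the variable $D=|U-b|+|b'-b|$ satisfies
$$\mathbb E'D^2\le C\big(\Gamma_j+\sqrt{\delta_1}+\delta_2\big).\tag{10}$$

If $S_j\ne\mathrm{sgn}(b)$, then $|b|\le|U-b|$, so both $|b|$ and $|b'|$ are at most $D$. Thus
$$|b|-\mathbb E'[yS_j]=2\,\mathbb E'\big[\mathrm{sgn}(b)\,b'\,\mathbb 1\{S_j\ne\mathrm{sgn}(b)\}\big]\le2\,\mathbb E'\big[D\,\mathbb 1\{D\ge|b|\}\big]\le2\alpha+\frac{4\,\mathbb E'D^2}{|b|+\alpha}.$$
By (9) and (10),
$$\mathbb E|b_{j-1}|-\mathbb E[yS_j]\le C\alpha+C\,\mathbb E\frac{\Gamma_j}{|b_{j-1}|+\alpha}.\tag{11}$$

**Bounding the number of stages.** By telescoping, $\sum_j\mathbb E\Gamma_j\le2\log2$. When $|b|<1/2$, we also have $\Gamma_j\le3\,\mathbb E'(b'-b)^2$, because relative entropy is at most the $\chi^2$ divergence. We use the first fact on $\{|b_{j-1}|\ge1/2\}$, and the second with Lemma A.4 on its complement, to obtain
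$$\sum_{j=1}^n\mathbb E\frac{\Gamma_j}{|b_{j-1}|+\alpha}\le C\log\frac2\alpha+\frac{CA_n}\alpha,\tag{12}$$
where $0\le A_n\le1$.

Suppose that $\mathbb P(S_j\ne y)>\rho+C_0\alpha$ for all $1\le j\le J$, where $C_0$ is a large constant. Then the left side of (11) is at least $A_{j-1}+(2C_0-2)\alpha$. By (12), for all $n\le J$,
$$P_n:=\sum_{j=1}^n(A_{j-1}+\alpha)\le C_1\log\frac2\alpha+\frac{C_1A_n}\alpha.$$
Since $P_n\ge n\alpha$, for $n\ge2C_1\alpha^{-1}\log(2/\alpha)$ this forces $A_n\ge\alpha P_n/(2C_1)$. For such $n$,
$$P_{n+1}\ge\Big(1+\frac\alpha{2C_1}\Big)P_n\qquad\text{and}\qquad P_n\le\frac{2C_1}\alpha.$$
These inequalities imply $J\le C\alpha^{-1}\log(1/\alpha)$. Therefore some stage $j\le C\epsilon^{-1}\log\epsilon^{-1}$ has $\mathbb P(S_j\ne y)\le\rho+C_0\alpha$. By (8), its schedule achieves expected error at most $\rho+\epsilon$.

Finally, each stage increases $\log^*(k_0+\dots+k_j)$ by at most a constant, and $\log^*k_0\le\log^*(1/\gamma)+\log^*(1/\alpha)+C$. The stated width thus exceeds $\exp(C4^{M_j})$. The numbers $M_j$ do not depend on the distribution, which gives the finite list of schedules. ∎

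## B Proof of Results in Section 4

### B.1 Proof of Proposition 4.1

Let $V$ be a $(C,k)$-reading of $h^*(x)$ with $k=\lceil C\gamma^{-2}\log(1/\epsilon)\rceil$, and let $g(x)=\mathbb E[\mathrm{sgn}(V)\mid x]$. Then $|g|\le1$, and $\|g\|_{\mathcal H}\le C^k$ by (6). By Hoeffding's inequality, $yg(x)\ge1-\epsilon/8$ on the event $E=\{yh^*(x)\ge\gamma\}$.

Write $r=r(\hat f(x),y)$, which equals $y|r|$. Lemmas 5.2 and 5.3, applied to the sampled inputs, give
$$\mathbb E[|r|\mathbb 1_E]-\epsilon/8-\rho\le\mathbb E[rg]\le C^{k+1}/\sqrt\tau+1/m\le\epsilon/4.$$
Every classification error has $|r|\ge1/2$. The expected error is therefore at most $\rho+2\,\mathbb E[|r|\mathbb 1_E]\le3\rho+\epsilon$. ∎

### B.2 Proof of Proposition 4.2

Use the distribution of Section A.1 with $n=1$, $w_1=1/10$ and $k_1=\max\{k_*,\lfloor\tau^{1/18}\rfloor\}$. If $\tau\le k_*^{18}$, apply Lemma A.2. Otherwise $k_1^{18}\le\tau\le(k_1+1)^{18}\le2^{k_1/2}$, and Lemma A.1 applies. ∎

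### B.3 Proof of Proposition 4.3

Let the inputs be $e_1,\dots,e_m$, and put $\xi_i=N_{W^{(0)}}(e_i)$. Then $\mathbb E\xi_i^2=1$. With probability $1-o(1)$, the initialization is good for these inputs and $\max_i|\xi_i|\le\log m$ (Cao and Gu, 2019, Lemma 4.4). Call this event $E$.

In the uncentered model, inequality (13) below acquires the extra term $2\bar\eta|N_{W^{(0)}}(x_t)|$. On $E$, the same induction gives $\|\theta_t\|^2\le C\tau\log m$, so $\zeta\|\theta_t\|=o(1)$. It also gives $\mathbb E[(y\hat N(x))_-\mathbb 1_E]\le C$ for the output $\hat N$.

Applying (2) with $z=0$, on $E$ we have
$$\frac1m\sum_i|\hat N(e_i)-\xi_i-F|=o(1),\qquad F=F_{\theta_{\hat t}}(0).$$
Both labels have probability at least $0.05$, so $\mathbb E[|F|\mathbb 1_E]\le C$. Hence $\mathbb P(E\cap\{F\le B\})\ge0.9$ for some constant $B$.

Given the hidden layers, the $\xi_i$ are jointly Gaussian, with covariance equal to the Gram matrix of the last hidden layer. By the concentration result quoted in Section C.2, any fixed number of them converge in law to standard Gaussians with common correlation $\Sigma_{L-1}(0)<1$. Choose a constant $k$ such that $\mathbb P(\min_{i\le k}\xi_i>-B-1)\le0.02$ for large $m$.

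Given $W_2^{(0)},\dots,W_L^{(0)}$, the $\xi_i$ are i.i.d. Let $p$ be the conditional probability that $\xi_1\le-B-1$. Then $\mathbb E(1-p)^k\le0.02$, so $\mathbb P(p\le1/(2k))\le0.04$. By Hoeffding's inequality, with probability at least $0.9$, a fraction at least $1/(4k)$ of the $\xi_i$ are at most $-B-1$.

With probability at least $0.8$, the output is therefore negative on a fraction at least $1/(4k)-o(1)$ of the inputs. Each of these has excess error $0.9$. ∎

## C Proof of Technical Lemmas

### C.1 Proof of Lemma 5.1

The series of $\kappa_0$ and $\kappa_1$ have nonnegative coefficients summing to $1$. All series in the definition of $K$ therefore have nonnegative coefficients. Chen and Xu (2021) prove that the $n$-th Maclaurin coefficient of $\Theta_l$ is $O(n^{-3/2})$ for each fixed $l$. The coefficients of $\Sigma_l$ are no larger, which gives the upper bound on $a_n$.

For the lower bound, use $\kappa_0(s)=1/2+\pi^{-1}\arcsin s$. It shows that $\Theta_1=\kappa_1+s\kappa_0$ has coefficients at least $c(n+1)^{-3/2}$ in all even degrees. The constant and linear coefficients of $\kappa_0\circ\kappa_1$ are positive, so $\Theta_2$ satisfies such a bound in every degree. Each further layer retains at least half of every coefficient.

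For $l\ge1$ we have $\Sigma_l\ge0$. Since $\kappa_0\le1/2$ on $[-1,0]$, we have $\Theta_1\ge-1/2$, and inductively $\Theta_l\ge-1/2$. Also $\Sigma_l\ge1/\pi$ for $l\ge2$. Thus
$$K=\Sigma_{L-1}+\tfrac12\Theta_{L-2}\,\kappa_0(\Sigma_{L-2})\ge\frac1\pi-\frac14>\frac1{15}.$$

We use two results of Aronszajn (1950). First, $\|gh\|_{K^2}\le\|g\|_K\|h\|_K$. Second, if $CK-K'$ is positive semidefinite, then $\|\cdot\|_K\le\sqrt C\|\cdot\|_{K'}$. The convolution of $(n+1)^{-3/2}$ with itself is $O((n+1)^{-3/2})$. Hence $CK-K^2$, $CK-1$ and $CK-s$ have nonnegative coefficients and define positive semidefinite kernels in every dimension. This proves the three bounds in $\mathcal H$. Finally, $\|g\|_\infty\le\sqrt{K(1)}\|g\|_{\mathcal H}$. ∎

### C.2 Proof of Lemma 5.2

For fixed $L$, Lemma 4.1 of Cao and Gu (2019) states the following. Let $x$ be a unit vector and $\omega\le c\log^{-3/2}m$. With probability at least $1-C\exp(-cm\omega^{2/3})$, all $W,W'$ within Frobenius distance $\omega$ of $W^{(0)}$ in each layer satisfy
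$$|N_{W'}(x)-N_W(x)-\langle\nabla N_W(x),W'-W\rangle|\le C\omega^{1/3}\sqrt{m\log m}\sum_l\|W'_l-W_l\|_2.$$

Take $\omega=2m^{-3/8}$. For $\|\theta\|,\|\theta'\|\le2m^{1/8}$, the linearization error is then at most $(\zeta/4)\|\theta'-\theta\|$. This gives the first inequality. For $\|u\|=m^{1/8}$, apply the same estimate to the pairs $(0,\theta)$, $(0,\theta+u)$ and $(\theta,\theta+u)$. We obtain $|\langle\Phi_\theta(x)-\Phi(x),u\rangle|\le\zeta\|u\|$, which gives the second inequality.

The product $\langle\Phi(x),\Phi(x')\rangle$ is the average of two quantities: the empirical NTK in the standard parameterization, and the inner product of the last hidden layers. If $m\ge C\varepsilon^{-4}\log(C/\delta)$, then with probability at least $1-\delta$ they are within $\varepsilon$ of $\Theta_{L-1}(\langle x,x'\rangle)$ and $\Sigma_{L-1}(\langle x,x'\rangle)$, respectively (Arora et al., 2019, Theorem 3.1; Daniely et al., 2016). Take $\varepsilon=\zeta^2$ and $\delta=m^{-8}$, and apply a union bound over pairs in $X$. ∎

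**Remark C.1.** Suppose the initialization is good for $X$. For any signed measure $\nu$ on $X$ of total variation at most $1$,
$$\int h^*\,d\nu\le\Big\|\int K_x\,d\nu\Big\|_{\mathcal H}\le\Big\|\int\Phi\,d\nu\Big\|+\zeta.$$
By the minimax theorem, some $u$ with $\|u\|\le1$ satisfies $|\langle\Phi(x),u\rangle-h^*(x)|\le\zeta$ on $X$. Every example separated by $h^*$ with margin $\gamma$ thus satisfies the margin condition of Chen et al. (2021) with margin $\gamma-\zeta$.

### C.3 Proof of Lemma 5.3

Let $s_t=y_tf_{\theta_t}(x_t)$. As long as $\|\theta_t\|\le1/\zeta$, Lemma 5.2 gives
$$\|\Phi_{\theta_t}(x_t)\|\le C,\qquad|\langle\Phi_{\theta_t}(x_t),\theta_t\rangle-f_{\theta_t}(x_t)|\le2.$$
Also $r_tf_{\theta_t}(x_t)=s_t\psi(-s_t)\le1-(s_t)_-/2$. Since $\bar\eta\le1$,
$$\|\theta_{t+1}\|^2\le\|\theta_t\|^2-\bar\eta(s_t)_-+C\bar\eta.\tag{13}$$
Because $C\sqrt\tau\le1/\zeta$, induction shows that (13) holds for all $t<T$. Summing gives $\|\theta_t\|\le C\sqrt\tau$ and the bound on the average of $(s_t)_-$. The triangle inequality gives $\|\theta_t\|\le C\tau$.

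Finally, Lemma 5.2 yields
$$\Big\|\sum_{t<T}\bar\eta r_tK_{x_t}\Big\|_{\mathcal H}\le\Big\|\sum_{t<T}\bar\eta r_t\Phi(x_t)\Big\|+\zeta\tau\le\|\theta_T\|+2\zeta\tau\le C\sqrt\tau.$$
Taking the inner product with $g$ and dividing by $\tau$ proves the last claim. ∎
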